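\documentclass{amsart}
\usepackage{fullpage,bm}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\def\tA{{\tens{A}}}
\def\tB{{\tens{B}}}
\def\tN{{\tens{N}}}
\def\tX{{\tens{X}}}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\one{{\mathbf{1}}}
\def\bcirc{{\mathrm{bcirc}}}

\title{A Square-Root-Logarithmic Barrier for Corrupted Tensor Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantile-based Kaczmarz methods for a t-product system $\tA\tX=\tB$ discard a whole row slice or tube in response to one corrupted entry. It is natural to hope that finer masking would stably tolerate a constant fraction of corrupted entries, as is possible for matrices. We show that this fails for every algorithm and every $\tA\in\R^{m\times l\times n}$ once $L=\log n/(m-l)$ is large. A vanishing fraction of corrupted entries then forces noise to be amplified by a factor $L^{1/2-o(1)}$, even if their locations are known. The corruptions can be drawn from a fixed family of patterns whose size is polynomial in $n$ for each $L$. Conversely, for any family of polynomial size and density at most $\beta$, we construct tensors with amplification $O(L^{1/(2-4\beta)})$. The exponent $1/2$ is therefore optimal for such families. The lower bound uses Hilbert cubes of frequencies, and the construction uses Behrend's spheres.
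\end{abstract}
\maketitle

\section{Introduction}

Many imaging problems can be written as a tensor linear system $\tA\tX=\tB$ under the t-product of Kilmer and Martin~\cite{KM}. Here $\tA\in\R^{m\times l\times n}$ is known, $\tX\in\R^{l\times p\times n}$ is unknown, and $\tB\in\R^{m\times p\times n}$ is observed. We study the model
\begin{equation}\label{eq:model}
\tB=\tA\tX_\star+\tB_{\mathrm{corr}}+\tN,
\end{equation}
in which the \emph{corruption} $\tB_{\mathrm{corr}}$ is sparse but arbitrarily large, and the \emph{noise} $\tN$ is small in norm.

Castillo et al.~\cite{QTRK} introduced two methods for corrupted tensor systems: Quantile Tensor Randomized Kaczmarz (QTRK) and a masked variant (mQTRK). Their guarantee for QTRK needs the fraction $\beta_{\mathrm{row}}$ of corrupted row slices to be small. Their guarantee for mQTRK needs the fraction $\beta$ of corrupted entries to be below $1/(pn)$. They raise the possibility that better use of the clean entries in a corrupted slice could give a guarantee in terms of $\beta$ alone.

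The matrix case is encouraging. By a theorem of Kashin~\cite{Kashin}, there are $2n\times n$ matrices that stay well conditioned, uniformly in $n$, when any small constant fraction of their rows is deleted. A tensor system with $m=2$ and $l=p=1$ has the same numbers of equations and unknowns. We show that no such tensor has this property, and we quantify the loss.

\subsection{Contributions}
Our results concern the amplification $\kappa(\tA,C)$, which measures how much stability is lost when the entries in a pattern $C$ are unusable (Definition~\ref{def:kappa}). The governing parameter is $L=\log n/(m-l)$.

Theorem~\ref{thm:lower} shows that \emph{every} tensor has a pattern of vanishing density with
\[
\kappa(\tA,C)\ge L^{1/2-o(1)}\qquad (L\to\infty).
\]
The amplification is still a power of $L$ at density $L^{-b}$, for any $b<1/\log 2-1=0.442\ldots$. Thus stable recovery from a constant fraction of corrupted entries requires $m\ge l+\Omega(\log n)$ row slices. This holds for all decoders (Corollary~\ref{cor:decoder}). The same example limits the contraction factor of quantile-based methods on data with neither noise nor corruption (Corollary~\ref{cor:quantile}). The patterns come from a family of size at most $n^{\log_2L}$ that does not depend on the entries of $\tA$.

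Theorem~\ref{thm:upper} goes in the other direction. Given any $n^d$ patterns of density at most $\beta\le1/4$, we construct a tensor with $l=1$ and $m=\lceil \log n/L\rceil$ for which
\[
\kappa(\tA,C)\le C_0\,(dL)^{1/(2-4\beta)}
\]
on all of them, where $C_0$ is an absolute constant. Together, the theorems give the optimal amplification $L^{1/2+o(1)}$ for families of size $n^{\log_2L}$ and slowly vanishing density (Corollary~\ref{cor:sharp}).

The lower bound holds for all dimensions with $L$ large, including bounded $m$. The construction is narrower: it takes $n$ large in terms of $L$, and it protects against a prescribed family. We do not prove a matching upper bound against all patterns of density $\beta$ at once.

\subsection{Organization}
Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:lower} proves the lower bound and its algorithmic consequences. Section~\ref{sec:upper} gives the construction, and Section~\ref{sec:conclusion} lists open questions.

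\section{Background and Related Work}\label{sec:background}

\subsection{Notation}
Logarithms are natural unless a base is shown, and $[m]=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Inner products are conjugate-linear in the first argument. The third mode of a tensor is indexed by $\Z_n=\Z/n\Z$. Let $e(\omega)=\exp(2\pi i\omega)$ and $\chi_k(t)=e(kt/n)$. For a scalar or vector valued function $f$ on $\Z_n$, put
\[
\|f\|_2^2=\E_t\|f(t)\|^2,\qquad \widehat f(k)=\E_t f(t)\overline{\chi_k(t)},
\]
where $t$ is uniform in $\Z_n$. The \emph{spectrum} of $f$ is the support of $\widehat f$. The density of $E\subset\Z_n$ is $|E|/n$, and $E^c$ is its complement.

\subsection{The t-product and Noise Amplification}
The t-product is cyclic convolution along the third mode,
\[
(\tA\tX)_{::t}=\sum_{s\in\Z_n}\tA_{::(t-s)}\tX_{::s}.
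\]
It acts separately on the column slices of $\tX$, through a block-circulant matrix $\bcirc(\tA)$. We abbreviate $\sigma_{\max}=\sigma_{\max}(\bcirc(\tA))$. If a column slice is viewed as a function $\Z_n\to\C^l$, the product multiplies its $k$th Fourier coefficient by the $m\times l$ matrix $A_k=\sum_t\tA_{::t}\overline{\chi_k(t)}$.

\begin{definition}[Amplification]\label{def:kappa}
A \emph{pattern} is a set $C\subset[m]\times\Z_n$ of positions in one column slice of $\tB$. Its density is $|C|/(mn)$. We define
\[
\kappa(\tA,C)=\sup_{0\ne\tX\in\R^{l\times1\times n}}\frac{\|\tA\tX\|_F}{\|(\tA\tX)_{C^c}\|_F},
\]
where the subscript indicates the entries that are kept. We set $\kappa(\tA,C)=\infty$ if some denominator vanishes.
\end{definition}

Since $\tA$ is real, allowing complex $\tX$ does not change $\kappa$. When $\tX\mapsto\tA\tX$ is an isometry, $\kappa(\tA,C)$ is the worst ratio of error to noise for least squares on the entries outside $C$.

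\subsection{Kaczmarz Methods for Corrupted Systems}
Quantile-based Kaczmarz methods for matrices are due to Haddock, Needell, Rebrova and Swartworth~\cite{HNRS}. They were analyzed for general matrices in~\cite{Stein}, and with added noise in~\cite{JN,SR}. Ma and Molitor~\cite{MM} introduced the tensor Kaczmarz method on which~\cite{QTRK} builds. In~\cite{QTRK}, an entry is trusted if its absolute residual is at most $Q_q(\tA\tX-\tB)$, the $\lfloor qmpn\rfloor$-th smallest absolute residual. These works analyze particular iterations, whereas our lower bound concerns the system itself.

\subsection{Erasure Robustness and Thin Sets of Frequencies}
Conditioning after adversarial row deletion is studied by Fickus and Mixon~\cite{FM} under the name of numerical erasure robustness. For sparse signals and partial random circulant matrices, the uniform guarantees of~\cite{ZGLS} allow an inverse polylogarithmic fraction of corruptions.

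The closest precedents for our lower bound are in harmonic analysis. The $\Lambda(p)$ sets contain no Hilbert cubes (parallelepipeds) of large dimension; see Fournier and Pigno~\cite{FP} and Hare~\cite{Hare}. Our test function $\prod_i(1+\chi_{h_i})$ comes from that literature. Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann~\cite[Appendix]{GMPT} present an argument, credited to Bourgain and Rodr\'iguez-Piazza, that the span of any dense set of Walsh functions has $L_1$--$L_2$ distortion $\Omega(\sqrt{\log n})$. It finds a coset of a subgroup, and so does not apply to $\Z_n$ for prime $n$. The need for $\log n$ generators also appears for Abelian Cayley expanders~\cite{AR}. We know of no earlier amplification bound of this kind for all t-product systems, or of a construction matching one.

We will use the following theorem of Figiel, Lindenstrauss and Milman.

\begin{lemma}[\cite{FLM}]\label{lem:flm}
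There is an absolute constant $c_0\in(0,1)$ such that, for all large $m$, some subspace of $\R^m$ of dimension at least $c_0m$ consists of vectors with $\sum_i|z_i|\ge\frac34\sqrt m\,\|z\|$.
\end{lemma}

For such a vector and $|I|\le m/2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:flm}
\|z_{I^c}\|\ge\Big(\frac34-\frac1{\sqrt2}\Big)\|z\|\ge\frac{\|z\|}{25}.
\end{equation}

\section{A Lower Bound for Every Measurement Tensor}\label{sec:lower}

We look for a signal whose measurements are concentrated on few frontal slices. Lemma~\ref{lem:direction} finds many frequencies at which $\tA$ can produce nearly the same output vector. Lemma~\ref{lem:cube} finds a cube among these frequencies. Lemma~\ref{lem:conc} shows that the sum of the characters in the cube is concentrated.

\begin{lemma}[A Common Direction]\label{lem:direction}
Let $V_k\subset\C^m$, $k\in\Z_n$, be subspaces of dimension $l$, where $1\le l<m$. For $0<\varepsilon<1$, there is a unit vector $v$ such that $\mathrm{dist}(v,V_k)\le\varepsilon$ for at least $\varepsilon^{2(m-l)}n$ values of $k$.
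\end{lemma}

\begin{proof}
Choose $v$ uniformly on the unit sphere. The squared moduli of its coordinates in any orthonormal basis are distributed as the spacings of $m-1$ independent uniform points in $[0,1]$. Hence $\mathrm{dist}(v,V_k)^2$ has the law of the $(m-l)$-th smallest of these points. This is at most $\varepsilon^2$ whenever the first $m-l$ points are, an event of probability $\varepsilon^{2(m-l)}$. Summing over $k$ proves the claim.
\end{proof}

The next lemma is the cube lemma of Hilbert and Szemer\'edi~\cite{Sz}, with an extra condition on the sides. We call $h_1,\dots,h_d\in\Z_n$ \emph{$J$-independent} if $\sum_ic_ih_i\neq0$ for every nonzero integer vector $c$ with $\max_i|c_i|\le J$.

\begin{lemma}[Finding a Cube]\label{lem:cube}
Let $d,J\ge1$ be integers and let $\Lambda\subset\Z_n$ have density at least $\delta$. If
\[
n(\delta/2)^{2^d}\ge(2J+1)^{d+1},
\]
then there are $k_0$ and $J$-independent $h_1,\dots,h_d$ such that $k_0+\sum_{i\in I}h_i\in\Lambda$ for all $I\subset[d]$.
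\end{lemma}

\begin{proof}
Starting from $\Lambda_0=\Lambda$, we construct $\Lambda_i=\Lambda_{i-1}\cap(\Lambda_{i-1}-h_i)$ with $|\Lambda_i|\ge2n(\delta/2)^{2^i}$. An equation $ch=y$ with $1\le c\le J$ has at most $J$ solutions in $\Z_n$. So at most $J^2(2J+1)^{i-1}\le|\Lambda_{i-1}|/2$ choices of $h_i$ violate independence. We have
\[
\sum_h|\Lambda_{i-1}\cap(\Lambda_{i-1}-h)|=|\Lambda_{i-1}|^2,
\]
and the excluded choices contribute at most half of this sum. Some allowed $h_i$ therefore gives $|\Lambda_i|\ge|\Lambda_{i-1}|^2/(2n)$, as required. Finally, take any $k_0\in\Lambda_d$.
\end{proof}

The trade-off between density and amplification is described by
\[
\mu(s)=\int_0^1|1+e(\omega)|^{2s}\,d\omega=\frac{\Gamma(2s+1)}{\Gamma(s+1)^2},\qquad
a_\star(b)=\frac12\sup_{0<s<1}\Big(1+b-\frac{b+\log_2\mu(s)}{s}\Big).
\]
The function $\log\mu$ is convex, and it vanishes together with its derivative at $0$. Thus $a_\star(b)\le1/2$ for $b>0$, and the choice $s=\sqrt b$ gives
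\begin{equation}\label{eq:astar}
a_\star(b)=\tfrac12-O(\sqrt b)\qquad(b\to0).
\end{equation}
Put $\gamma=1/\log2-1$. Since $\mu(1)=2$ and $(\log\mu)'(1)=1$, the expression in the supremum vanishes at $s=1$ and has derivative $b-\gamma$ there. Hence $a_\star(b)>0$ for $0<b<\gamma$.

\begin{lemma}[Concentration on a Cube]\label{lem:conc}
Let $b>0$ and $0<a<a_\star(b)$. There are $J\ge1$ and $\alpha>0$, depending only on $a$ and $b$, with the following property. If $h_1,\dots,h_d$ are $J$-independent, then
\[
f=\prod_{i=1}^d(1+\chi_{h_i})\qquad\text{and}\qquad E_h=\{t:|f(t)|^2>2^{\alpha d}\}
\]
satisfy $|E_h|\le2^{-bd}n$ and $\|f\one_{E_h^c}\|_2\le2^{-ad}\|f\|_2$.
\end{lemma}

\begin{proof}
Choose $s\in(0,1)$ and $\mu_1>\mu(s)$ so that $\alpha=(b+\log_2\mu_1)/s$ satisfies $1+b-\alpha\ge2a$. By uniform approximation, there is a real trigonometric polynomial $P(\omega)\ge|1+e(\omega)|^{2s}$ with mean $\mu_1$. Let $J\ge1$ bound its degree. By $J$-independence, only the constant terms survive in the average of $\prod_iP(h_it/n)$. Therefore
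\[
\E_t|f(t)|^{2s}\le\mu_1^d=2^{(\alpha s-b)d}.
\]
Markov's inequality gives the bound on $|E_h|$. Outside $E_h$ we have $|f|^2\le2^{\alpha(1-s)d}|f|^{2s}$, and so
\[
\|f\one_{E_h^c}\|_2^2\le2^{(\alpha-b)d}\le2^{(1-2a)d}.
\]
The subset sums of the $h_i$ are distinct, so $\|f\|_2^2=2^d$.
\end{proof}

The three lemmas combine to give our first main result.

\begin{theorem}[Universal Lower Bound]\label{thm:lower}
Let $0<b<\gamma$ and $0<a<a_\star(b)$. Suppose that $L\ge L_0(a,b)$ and
\[
1\le m-l\le\frac{\log n}{L}.
\]
There is a family $\mathcal C$ of at most $n^{\log_2L}$ patterns, each of the form $[m]\times E$ and of density at most $L^{-b}$, such that every $\tA\in\R^{m\times l\times n}$ satisfies
\[
\max_{C\in\mathcal C}\kappa(\tA,C)\ge L^a.
\]
By \eqref{eq:astar}, any $a<1/2$ is allowed if $b$ is small enough.
\end{theorem}

\begin{proof}
Since $a_\star$ is a supremum of continuous functions, we can choose $a'>a$ and $b'>b$ with $a'<a_\star(b')$. Take $J$ and $\alpha$ from Lemma~\ref{lem:conc} for $(a',b')$, and define the integer $d$ by
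\[
\frac{L}{8\log L}<2^d\le\frac{L}{4\log L}.
\]
Let $\mathcal C$ consist of the patterns $[m]\times E_h$ for all $J$-independent $h\in\Z_n^d$. There are at most $n^d\le n^{\log_2L}$ of them. For large $L$, each has density at most $2^{-b'd}\le L^{-b}$.

Set $\varepsilon=1/L$ and $\delta=\varepsilon^{2(m-l)}$. Then $\delta^{2^d}\ge e^{-(m-l)L/2}\ge n^{-1/2}$ and $2^{-2^d}\ge e^{-L/4}\ge n^{-1/4}$. It follows that
\[
n(\delta/2)^{2^d}\ge n^{1/4}\ge e^{L/4}\ge(2J+1)^{d+1}
\]
for large $L$, because the last term is polynomial in $L$. So Lemma~\ref{lem:cube} applies to every set of density at least $\delta$. In particular, $\mathcal C$ is nonempty.

If some $A_k$ has rank less than $l$, then $\bcirc(\tA)$ has a kernel and $\kappa=\infty$. Otherwise, let $\Pi_k$ be the orthogonal projection onto the range of $A_k$. Lemmas~\ref{lem:direction} and~\ref{lem:cube} give a unit vector $v$ and a cube $K=\{k_0+\sum_{i\in I}h_i:I\subset[d]\}$ with $J$-independent sides, such that $\|\Pi_kv-v\|\le\varepsilon$ for all $k\in K$. The function
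\[
Y=\sum_{k\in K}(\Pi_kv)\chi_k
\]
equals $\tA\tX$ for a complex column slice $\tX$. With $f$ as in Lemma~\ref{lem:conc}, Parseval's identity gives $\|Y-v\chi_{k_0}f\|_2\le\varepsilon\|f\|_2$. Hence
\begin{equation}\label{eq:transfer}
\kappa(\tA,[m]\times E_h)\ge\frac{(1-\varepsilon)\|f\|_2}{\|f\one_{E_h^c}\|_2+\varepsilon\|f\|_2}\ge\frac{1-1/L}{2^{-a'd}+1/L}.
\end{equation}
This is at least $L^a$ for large $L$.
\end{proof}

\subsection{Consequences for Algorithms}
Under the hypotheses of Theorem~\ref{thm:lower}, every nonzero $\tA$ has a pattern $C$ of density at most $L^{-b}$ and a real column slice $\tX$ with
\begin{equation}\label{eq:witness}
\|\tX\|_F=1,\qquad\|(\tA\tX)_{C^c}\|_F\le L^{-a}\sigma_{\max}.
\end{equation}
Both corollaries below assume these hypotheses.

\begin{corollary}[Arbitrary Decoders]\label{cor:decoder}
For every decoder, even one that is told $C$, there is an instance of \eqref{eq:model} on which its Frobenius error is at least $1$, although $\|\tN\|_F\le L^{-a}\sigma_{\max}$ and $\tB_{\mathrm{corr}}$ is supported on $C$ in a single column slice.
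\end{corollary}

\begin{proof}
In the first column slice take the signal $\pm\tX$, the corruption $\mp(\tA\tX)_C$ and the noise $\mp(\tA\tX)_{C^c}$. Set all other column slices to zero. Both signs give $\tB=0$, and the two signals are at distance $2$.
\end{proof}

Noise is essential in Corollary~\ref{cor:decoder}, which does not rule out recovery from noiseless data in exact arithmetic. The next statement needs no noise. Quantile-based methods protect themselves by keeping each step small relative to a residual quantile:
\begin{equation}\label{eq:step}
\|\tX^{(k+1)}-\tX^{(k)}\|_F\le\lambda\,\frac{\sqrt{mpn}}{\sigma_{\max}}\,Q_q(\tA\tX^{(k)}-\tB).
\end{equation}
A step of QTRK or mQTRK applies the pseudoinverse $\tA_{i::}^\dagger$ to at most $pn$ trusted residual entries. Both methods therefore satisfy \eqref{eq:step} with $\lambda=\eta\,\sigma_{\max}/\sqrt m$, where $\eta=\max_i\sigma_{\max}(\bcirc(\tA_{i::}^\dagger))$. This is the conditioning factor in~\cite[Theorems 1 and 2]{QTRK}. Condition \eqref{eq:step} also covers gradient steps that mask or clip individual entries at the quantile.

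\begin{corollary}[Quantile-Based Methods]\label{cor:quantile}
Let $1/(mpn)\le q<1-L^{-b}$ and $\tB=\tA\tX_\star$. Suppose that a method satisfies \eqref{eq:step} and that
\[
\E\|\tX^{(k)}-\tX_\star\|_F\le R^k\|\tX^{(0)}-\tX_\star\|_F
\]
for all $k$ and all $\tX^{(0)}$. Then
\[
R\ge1-\frac{\lambda L^{-a}}{\sqrt{1-q-L^{-b}}}.
\]
\end{corollary}

\begin{proof}
Let every column slice of $\tX^{(0)}-\tX_\star$ equal the slice in \eqref{eq:witness}, so the initial error is $\sqrt p$. Among the residual entries outside the $p$ copies of $C$, at least $(1-q-L^{-b})mpn$ have modulus at least $Q_q$. Thus
\[
Q_q\sqrt{(1-q-L^{-b})mpn}\le\sqrt p\,L^{-a}\sigma_{\max}.
\]
Apply \eqref{eq:step} and the triangle inequality to the first step.
\end{proof}

For fixed $m>l$, $\lambda$ and $q<1$, no choice of tensor or masking rule can keep $R$ away from $1$ as $n\to\infty$.

\section{A Matching Construction}\label{sec:upper}

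The proof of Theorem~\ref{thm:lower} uses cubes because they cannot be avoided. Arithmetic progressions do much more damage, and the Gaussian tensors used in the experiments of~\cite{QTRK} contain them when $L$ is large.

\begin{remark}[Gaussian Tensors]\label{rem:gauss}
Fix $\beta\in(0,1)$ and a large $L$. Let $\tA$ have independent standard Gaussian entries, with $1\le m-l\le\log n/L$. The ranges of $A_k$ for $0<k<n/2$ are independent and uniformly distributed. Put $K=\lfloor\sqrt L\rfloor$ and $\varepsilon=e^{-\sqrt L/4}$. By the proof of Lemma~\ref{lem:direction}, $K$ consecutive ranges all pass within $\varepsilon$ of a fixed unit vector with probability at least $\varepsilon^{2(m-l)K}\ge n^{-1/2}$. There are at least $n/(3K)$ disjoint blocks, so one of them does so with probability $1-o(1)$ as $n\to\infty$.

Now use $f=(1+\chi_1)^{K-1}$ in the first inequality of \eqref{eq:transfer}. We have $\|f\|_2\ge2^{K-1}/\sqrt K$, while $|f|\le(2\cos(\pi\beta/3))^{K-1}$ outside the interval $E=\{|t|<\beta n/3\}$. Hence $\kappa(\tA,[m]\times E)\ge\exp(c_\beta\sqrt L)$ for some $c_\beta>0$.
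\end{remark}

We avoid this with two groups of row slices. The first separates the frequencies into classes that behave like subsets of a sphere. Any signal on which this group is concentrated must have small Fourier coefficients (Lemmas~\ref{lem:color} and~\ref{lem:flat}). The second group uses random signs and handles those signals (Lemma~\ref{lem:signs}).

\subsection{Frequencies on Spheres}
Part (i) of the next lemma is Behrend's construction~\cite{Behrend}.

\begin{lemma}[Coloring the Frequencies]\label{lem:color}
Fix $0<c<1$, $d\ge1$ and an integer $J\ge1$, and put $H=4(d+5)/c$. Let $n$ be large in terms of these parameters, and let $\mathcal E$ be a family of at most $n^d$ subsets of $\Z_n$. Then $\Z_n$ has a partition into at most $n^c$ classes, each class $\Lambda$ having the following properties.
\begin{enumerate}[(i)]
\item There are $D$ and a map $\pi:\Lambda\to\Z^D$, with $\|\pi(k)\|$ constant, such that for $1\le j\le J$ and $k_i,k_i'\in\Lambda$,
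\[
\sum_{i=1}^jk_i=\sum_{i=1}^jk_i'\ \text{ in }\Z_n\quad\Longleftrightarrow\quad\sum_{i=1}^j\pi(k_i)=\sum_{i=1}^j\pi(k_i').
\]
\item Let $E\in\mathcal E$ and let $1\le T\le\log n$ be an integer. If $g$ has spectrum in $\Lambda$, $\|g\|_2\le1$ and $\|\widehat g\|_\infty\le1/T$, then $\|\widehat{g\one_{E^c}}\|_\infty\le2\sqrt{H/T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both properties pass to subsets. We find one coloring for each and take their common refinement.

For (i), let $D=\lceil10/c\rceil$ and $N=\lceil n^{1/D}\rceil$. Let $\pi(k)$ list the $D$ digits of $k\in\{0,\dots,n-1\}$ in base $N$. Color $k$ by
\[
\|\pi(k)\|^2,\qquad\lfloor Jk/n\rfloor,\qquad\big(\lfloor J\pi(k)_i/N\rfloor\big)_{i\le D}.
\]
This uses at most $DN^2J^{D+1}\le n^{c/2}$ colors. Within a class, two sums of $j\le J$ elements differ by less than $n$. They are therefore congruent exactly when they are equal as integers. Their digit sums differ by less than $N$ in each position. Reducing successively modulo $N$ shows that the integers are equal exactly when all the digit sums are.

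For (ii), color the frequencies independently and uniformly with $r=\lceil n^{c/4}\rceil$ colors. Fix $E$, $T$, a frequency $k'$, and a color, with class $\Lambda$. Put $\nu_k=|\widehat{\one_{E^c}}(k'-k)|^2$, so that $\sum_k\nu_k\le1$. Let $W$ be the sum of $\nu_k$ over those $k\in\Lambda$ with $\nu_k\le1/T$. Since $r^x-1\le rx$ on $[0,1]$,
\[
\E\,r^{TW}=\prod_{\nu_k\le1/T}\Big(1+\frac{r^{T\nu_k}-1}{r}\Big)\le\prod_k(1+T\nu_k)\le e^T\le n.
\]
Thus $W>H/T$ with probability at most $nr^{-H}\le n^{-d-4}$. There are at most $n^{d+3}$ choices of $E$, $T$, $k'$ and the color, so some coloring has $W\le H/T$ for all of them. For this coloring,
\[
|\widehat{g\one_{E^c}}(k')|\le\sum_{k\in\Lambda}|\widehat g(k)|\sqrt{\nu_k}\le\frac1T\sum_{\nu_k>1/T}\sqrt{\nu_k}+\sqrt W\le\frac1{\sqrt T}+\sqrt{\frac HT}.
\]
The common refinement has at most $rn^{c/2}\le n^c$ classes.
\end{proof}

Every point of a finite subset of a sphere is a vertex of its convex hull. This lets us apply the classical vertex bound for the Mahler measure to each coefficient of a polynomial. To reduce to polynomials with boundedly many terms, we use the pigeonhole argument over scales that is familiar from regularity lemmas.

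\begin{lemma}[Concentration Forces Small Coefficients]\label{lem:flat}
Fix $c,\varepsilon,\tau\in(0,1)$ and $d\ge1$, and let $n$ be large in terms of these parameters. Let $\mathcal E$ be a family of at most $n^d$ subsets of $\Z_n$, each of density at most $\tau$. There is a partition of $\Z_n$ into at most $n^c$ classes such that, for every $E\in\mathcal E$ and every $f$ with spectrum in one class,
\[
\|f\|_2\le1\ \text{ and }\ \|f\one_{E^c}\|_2\le\varepsilon\quad\Longrightarrow\quad\|\widehat f\|_\infty\le e^6\varepsilon^{1-\tau}.
\]
\end{lemma}

\begin{proof}
With $H=4(d+5)/c$, set
\[
I=\lceil\varepsilon^{-2}\rceil,\qquad T_1=\lceil1/\varepsilon\rceil,\qquad T_{i+1}=\lceil4HT_i^2\varepsilon^{-4}\rceil.
\]
Choose $J\ge1$ so that $y\mapsto\log(\varepsilon^2+y)$ is within $1/2$ of a polynomial of degree at most $J$ on $[0,T_I^2]$. Take the partition from Lemma~\ref{lem:color}, with $n$ so large that $\log n\ge T_{I+1}$.

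We first remove the small coefficients of $f$. For some $i\le I$, the coefficients with modulus in $(1/T_{i+1},1/T_i]$ have squared moduli summing to at most $\varepsilon^2$. Write $f=f_1+f_2+f_3$, according to whether the modulus is above, in, or below this range. Then $\|f_2\|_2\le\varepsilon$ and $\sum_k|\widehat f_1(k)|\le T_i$. By Lemma~\ref{lem:color}(ii),
\[
|\langle f_1,f_3\one_{E^c}\rangle|\le2T_i\sqrt{H/T_{i+1}}\le\varepsilon^2.
\]
Put $\sigma=\|f_1\one_{E^c}\|_2$. Then
\[
\sigma^2=\langle f_1\one_{E^c},(f-f_2-f_3)\one_{E^c}\rangle\le2\varepsilon\sigma+\varepsilon^2,
\]
so $\sigma\le3\varepsilon$. The coefficients of $f_2+f_3$ have modulus at most $\varepsilon$. It remains to bound $|\widehat f_1(k_0)|$ for $k_0$ in the spectrum of $f_1$.

Define $F(\omega)=\sum_k\widehat f_1(k)e(\langle\pi(k),\omega\rangle)$ on $(\R/\Z)^D$. The map $\pi$ is injective and has constant norm. Hence
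\[
\langle\pi(k_0),\pi(k_0)-\pi(k)\rangle=\tfrac12\|\pi(k_0)-\pi(k)\|^2
\]
is a positive integer for $k\ne k_0$. For fixed $\omega$, the function $e(s\|\pi(k_0)\|^2)F(\omega-s\pi(k_0))$ is therefore a polynomial in $e(s)$ whose constant term has modulus $|\widehat f_1(k_0)|$. Applying Jensen's formula and then integrating over $\omega$ gives
\[
\log|\widehat f_1(k_0)|^2\le\int\log|F|^2\le\int\log(\varepsilon^2+|F|^2).
\]
By Lemma~\ref{lem:color}(i), $\int|F|^{2j}=\E_t|f_1(t)|^{2j}$ for all $j\le J$. Both $|F|$ and $|f_1|$ are at most $T_I$, so the choice of $J$ yields
\[
\int\log(\varepsilon^2+|F|^2)\le1+\E_t\log(\varepsilon^2+|f_1(t)|^2).
\]
Finally, use $\log y\le\log y_0+y/y_0-1$, with $y_0=\varepsilon^2$ on $E^c$ and $y_0=1$ on $E$. This gives
\[
\E_t\log(\varepsilon^2+|f_1(t)|^2)\le(1-\tau)\log\varepsilon^2+\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)+(\varepsilon^2+1)-1\le(1-\tau)\log\varepsilon^2+11.
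\]
The last three displays prove the lemma.
\end{proof}

\subsection{Random Signs}
Given unit vectors $u(k)\in\C^M$ for $k\in\Z_n$, the \emph{operator with multiplier $u$} is
\[
Ux=\sum_kx_ku(k)\chi_k,\qquad x\in\C^n.
\]
It satisfies $\|Ux\|_2=\|x\|$. We call a subspace $V\subset\C^n$ \emph{$\theta$-flat} if $\|x\|_\infty\le\theta\|x\|$ for all $x\in V$.

The next lemma needs $M$ only of order $\theta^2\log n$, where a direct matrix Chernoff bound would ask for order $\log n$. In the proof we split each sign into a degree-raising and a degree-lowering operator. This device is standard in Fock space arguments such as~\cite{HP}. The bound on the crossing term is in the spirit of~\cite{BBvH}.

\begin{lemma}[Random Signs on a Flat Subspace]\label{lem:signs}
Let $V\subset\C^n$ be $\theta$-flat and let $E\subset\Z_n$ have density at most $1/2$. Let $U$ have multiplier $u(k)=M^{-1/2}(\xi_{1k},\dots,\xi_{Mk})$, with independent uniform signs $\xi_{jk}$. If $w$ is a positive integer with $2w\theta^2/M\le1/400$, then with probability at least $1-n4^{-w}$,
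\[
\|(Ux)\one_{E^c}\|_2\ge\tfrac12\|x\|\qquad\text{for all }x\in V.
\]
\end{lemma}

\begin{proof}
Let $G$ be the matrix of multiplication by $\one_E-|E|/n$ in the basis $(\chi_k)$. It is Hermitian, has zero diagonal, and satisfies $\|G\|\le1$. Let $\Pi$ be the orthogonal projection onto $V$, and let $\Xi_j=\mathrm{diag}(\xi_{jk})_k$. For $x\in V$,
\begin{equation}\label{eq:S}
\|(Ux)\one_E\|_2^2=\frac{|E|}{n}\|x\|^2+\langle x,Sx\rangle,\qquad S=\frac1M\sum_{j=1}^M\Pi\,\Xi_jG\,\Xi_j\Pi.
\end{equation}
Let $\mathcal H$ be the space of $V$-valued multilinear polynomials in the signs of degree at most $2w$, with inner product $\E\langle\cdot,\cdot\rangle$. We claim that
\begin{equation}\label{eq:claim}
|\E\langle F,SF\rangle|\le\tfrac18\qquad\text{for all }F\in\mathcal H\text{ with }\E\|F\|^2=1.
\end{equation}

Let $\partial_{jk}$ denote differentiation of a multilinear polynomial with respect to $\xi_{jk}$. Its adjoint $\partial_{jk}^*$ multiplies a monomial by $\xi_{jk}$ if that variable is absent, and sends it to zero otherwise. Both operators are contractions, and multiplication by $\xi_{jk}$ equals $\partial_{jk}+\partial_{jk}^*$. Operators belonging to different variables commute. Put $\rho_j=\sum_k\E\|\partial_{jk}F\|^2$. The degree bound gives $\sum_j\rho_j\le2w$.

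Fix $j$ and write $\partial_k=\partial_{jk}$. Then $\Xi_jF=F^-+F^+$, where $F^-_k=\partial_kF_k$ and $F^+_k=\partial_k^*F_k$. Each $\partial_kF$ takes values in $V$, so flatness gives
\[
\E\|F^-\|^2\le\theta^2\rho_j,\qquad\text{while}\qquad\E\|F^+\|^2\le1.
\]
Since $G$ has zero diagonal, we may commute the operators to obtain
\[
\E\langle F^+,GF^+\rangle=\sum_{k,k'}G_{kk'}\,\E\big[\overline{\partial_{k'}F_k}\;\partial_kF_{k'}\big].
\]
Expand $F=\sum_i\varphi_iz_i$, where $(z_i)$ is an orthonormal basis of $V$ and the $\varphi_i$ are scalar polynomials. Define random vectors $y_{ii'}\in\C^n$ by $y_{ii'}(k)=z_i(k)\overline{\partial_k\varphi_{i'}}$. The last display equals $\sum_{i,i'}\E\langle y_{ii'},Gy_{i'i}\rangle$. By the Cauchy--Schwarz inequality, its modulus is at most
\[
\sum_{i,i'}\E\|y_{ii'}\|^2=\sum_k\Pi_{kk}\,\E\|\partial_kF\|^2\le\theta^2\rho_j.
\]
Here we used that flatness implies $\Pi_{kk}\le\theta^2$. Altogether,
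\[
|\E\langle\Xi_jF,G\,\Xi_jF\rangle|\le2\theta^2\rho_j+2\theta\sqrt{\rho_j}.
\]
The average over $j$ is at most $2/400+2/20<1/8$, which proves \eqref{eq:claim}.

Thus the compression of $F\mapsto SF$ to $\mathcal H$ is a Hermitian operator of norm at most $1/8$. Multiplication by $S$ raises the degree by at most $2$. Starting from a constant vector $z_i$, the first $w$ multiplications therefore stay in $\mathcal H$. It follows that
\[
\E\operatorname{tr}S^{2w}=\sum_i\E\|S^wz_i\|^2\le n8^{-2w}.
\]
By Markov's inequality, $\|S\|\le1/4$ with probability at least $1-n4^{-w}$. On this event, \eqref{eq:S} gives $\|(Ux)\one_E\|_2^2\le\frac34\|x\|^2$ on $V$, as required.
\end{proof}

\subsection{Assembling the Tensor}
We now combine the two groups of row slices.

\begin{theorem}[Construction for a Prescribed Family]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $L,d\ge1$ and $0<\beta\le1/4$. Suppose that $n\ge n_0(L,d,\beta)$ and $m\ge\log n/L$. For every family $\mathcal C$ of at most $n^d$ patterns of density at most $\beta$, there is a tensor $\tA\in\R^{m\times1\times n}$ such that $\|\tA\tX\|_F=\|\tX\|_F$ for all $\tX$, and
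\[
\max_{C\in\mathcal C}\kappa(\tA,C)\le C_0\,(dL)^{1/(2-4\beta)}.
\]
\end{theorem}

\begin{proof}
For $C\in\mathcal C$, let $E_C$ be the set of $t$ for which more than $m/2$ of the positions $(i,t)$ lie in $C$. Its density is at most $\tau=2\beta\le1/2$. Let $\mathcal E=\{E_C:C\in\mathcal C\}$. With $c_0$ from Lemma~\ref{lem:flm}, set
\[
M=\Big\lfloor\frac{c_0m}{4}\Big\rfloor,\qquad\theta^2=\frac{c_0}{12000\,dL},\qquad\varepsilon=(e^{-6}\theta)^{1/(1-\tau)},\qquad c=\frac{c_0\varepsilon^2}{100L}.
\]
For large $n$ we have $M\ge c_0\log n/(5L)$.

\emph{The first group.} Take the partition from Lemma~\ref{lem:flat}. Assign to each class $\Lambda$ a unit vector $v_\Lambda\in\R^M$, so that vectors of distinct classes have inner product at most $\varepsilon/2$ in modulus. Normalized random sign vectors achieve this with positive probability. Indeed, there are at most $n^{2c}/2$ pairs, and by Hoeffding's inequality each fails with probability at most $2e^{-M\varepsilon^2/8}\le2n^{-5c/2}$. Let $U_1$ have multiplier $v_\Lambda$ on $\Lambda$.

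For $E\in\mathcal E$, let $V_E$ be the span of the eigenvectors of the Hermitian form $x\mapsto\|(U_1x)\one_{E^c}\|_2^2$ with eigenvalue at most $\varepsilon^2/4$. Take a unit vector $x\in V_E$ and a class $\Lambda$. By Parseval's identity, $f=\sum_{k\in\Lambda}x_k\chi_k$ satisfies
\[
\|f-\langle v_\Lambda,U_1x\rangle\|_2\le\varepsilon/2,
\]
where the inner product is taken pointwise. Hence $\|f\one_{E^c}\|_2\le\varepsilon$, and Lemma~\ref{lem:flat} gives $|x_k|\le\theta$ on $\Lambda$. Thus $V_E$ is $\theta$-flat.

\emph{The second group.} Let $w=\lceil(d+1)\log n\rceil\le3d\log n$. Then $2w\theta^2/M\le1/400$ and $n^{d+1}4^{-w}<1$. The spaces $V_E$ are already fixed, so Lemma~\ref{lem:signs} and a union bound give one operator $U_2$ with
\[
\|(U_2x)\one_{E^c}\|_2\ge\tfrac12\|x\|\qquad(E\in\mathcal E,\ x\in V_E).
\]
Write an arbitrary unit vector as $x=x'+x''$, with $x'\in V_E$ and $x''\perp V_E$. If $\|x''\|\ge1/4$, the definition of $V_E$ gives $\|(U_1x)\one_{E^c}\|_2\ge\varepsilon/8$. Otherwise,
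\[
\|(U_2x)\one_{E^c}\|_2\ge\tfrac12\|x'\|-\|x''\|\ge\tfrac18.
\]
The isometry $Ux=(U_1x,U_2x)/\sqrt2$ therefore satisfies
\begin{equation}\label{eq:U}
\|(Ux)\one_{E^c}\|_2\ge\frac{\varepsilon}{12}\|x\|\qquad(E\in\mathcal E,\ x\in\C^n).
\end{equation}

\emph{Passing to a real tensor.} Identify $\C^{2M}$ with $\R^{4M}$, and let $W$ be a real linear isometry from this space into the subspace of Lemma~\ref{lem:flm}. Send a real function $X$ on $\Z_n$ to the function $t\mapsto W((U\widehat X)(t))$. This map is real linear, preserves norms, and commutes with cyclic shifts. It is therefore the t-product with some $\tA\in\R^{m\times1\times n}$.

For $t\notin E_C$, the pattern $C$ deletes at most half of the $t$th frontal slice. Combining \eqref{eq:flm} with \eqref{eq:U} gives $\|(\tA\tX)_{C^c}\|_F\ge\varepsilon\|\tX\|_F/300$ for every column slice $\tX$. Consequently,
\[
\kappa(\tA,C)\le\frac{300}{\varepsilon}=300\Big(\frac{e^6}{\theta}\Big)^{1/(1-2\beta)}\le C_0\,(dL)^{1/(2-4\beta)}.\qedhere
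\]
\end{proof}

\begin{remark}[Unknown Patterns]
The decoder need not know which member of $\mathcal C$ occurred. For $\beta\le1/8$, apply Theorem~\ref{thm:upper} to the pairwise unions of patterns, which doubles $d$ and $\beta$. Let $\kappa$ be the resulting bound. For each column slice, choose $\tX$ and $C'\in\mathcal C$ to minimize $\|(\tA\tX-\tB)_{(C')^c}\|_F$. If the true pattern is $C$, then $\|(\tA(\tX-\tX_\star))_{(C\cup C')^c}\|_F\le2\|\tN\|_F$. The error is thus at most $2\kappa\|\tN\|_F$, whatever the size of the corruptions. This takes at most $n^d$ least-squares solves per column slice.
\end{remark}

To compare the two theorems, take $l=1$ and $m=\lceil\log n/L\rceil$, and define
\[
\kappa_\star(L,\beta)=\limsup_{n\to\infty}\ \max_{\mathcal C}\ \inf_{\tA\in\R^{m\times1\times n}}\ \max_{C\in\mathcal C}\ \kappa(\tA,C).
\]
Here $\mathcal C$ ranges over nonempty families of at most $n^{\log_2L}$ patterns of density at most $\beta$. The tensor is designed with knowledge of the family, and the pattern is then chosen with knowledge of the tensor.

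\begin{corollary}[The Optimal Exponent]\label{cor:sharp}
For fixed $0<\beta\le1/4$ and $L\to\infty$,
\[
L^{1/2-o(1)}\le\kappa_\star(L,\beta)\le L^{1/(2-4\beta)+o(1)}.
\]
If instead $\beta\to0$ with $\log(1/\beta)=o(\log L)$, then $\kappa_\star(L,\beta)=L^{1/2+o(1)}$.
\end{corollary}

\begin{proof}
For large $n$ we have $1\le m-1\le\log n/L\le m$, so both theorems apply. In either regime, $\beta\ge L^{-b}$ eventually holds for each fixed $b>0$. The lower bounds follow from Theorem~\ref{thm:lower} and \eqref{eq:astar}. The upper bounds follow from Theorem~\ref{thm:upper} with $d=\log_2L$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Part of the gap between corrupted matrix systems and corrupted tensor systems comes from the t-product itself, and no masking rule can remove it. With $o(\log n)$ redundant row slices, every tensor has a signal that is almost invisible outside a vanishing fraction of its measurements. For the families of patterns considered here, the resulting loss of stability is $(\log n/(m-l))^{1/2+o(1)}$ at the best tensor.

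Three questions remain open. The first is whether one tensor can attain this amplification against all patterns of small density. The second is whether Theorem~\ref{thm:upper} extends to bounded $m$, where Theorem~\ref{thm:lower} gives $(\log n)^{1/2-o(1)}$. The third is to find the largest density at which bounded amplification is possible; Theorem~\ref{thm:lower} shows that it is at most $L^{-\gamma+o(1)}$.

\end{document}
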